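# The Exact Outlier Threshold for Convex Recovery of Positive Semidefinite Matrices from Gaussian Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of an $n\times n$ positive semidefinite matrix from $m$ Gaussian rank-one measurements, of which $t$ are corrupted by an adversary. Li, Chen and Li proposed this problem as the next step after their analysis of the extended Dantzig selector and the extended Lasso. We show that the matrix forms of these two programs, and least absolute deviations, break down at the same explicit fraction $\varepsilon_*$. It equals $0.1108$ over the reals and $0.1469$ over the complex numbers (to four decimals), and it does not depend on the rank. For small $\Delta>0$, all matrices of rank $r$ are stably recovered with high probability if $t\le(\varepsilon_*-\Delta)m$, $m\ge C\Delta^{-2}nr$ and the trace penalty is small enough. If $t\ge(\varepsilon_*+\Delta)m$ and $m\ge n\ge2\Delta^{-2}$, an explicit corruption defeats every choice of the tuning parameters with high probability. This disproves the conjectured threshold $0.1185$ for real rank-one matrices. The main tool is a sharp inequality for Gaussian quadratic forms.**

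***Index Terms*—Corrupted compressed sensing, Dantzig selector, Lasso, PhaseLift, breakdown point, Gaussian quadratic forms.**

## I. INTRODUCTION

Corrupted compressed sensing seeks a sparse vector $x$ from data $b=Ax+f+e$, where $f$ is sparse but unbounded and $e$ is small. Li, Chen and Li [1] proved stable recovery for an extended Dantzig selector and an extended Lasso. For Gaussian $A$, their corollaries allow a small, unspecified fraction of corrupted measurements. For $\ell_1$ regression with Gaussian $A$, the largest tolerable fraction is about $0.239$ [2], [3].

The last section of [1] proposes to extend this theory to the model
$$b=\mathcal A(X_0)+f+e,\qquad [\mathcal A(X)]_j=a_j^*Xa_j,\quad j=1,\dots,m. \tag{1}$$
Here $X_0\succeq0$ has low rank. The $a_j$ are independent standard Gaussian vectors in $\mathbb F^n$, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $\mathbb Ea_ja_j^*=I$. The present paper concerns this extension, and not the vector theorems of [1]. We determine exactly how many corruptions it can tolerate.

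Write $w=\mathcal A(X)+f-b$ for the residual. The matrix form of the extended Dantzig selector is
$$\min_{X\succeq0,\,f}\ \operatorname{tr}X+\lambda\|f\|_1\quad\text{subject to}\quad\|\mathcal A^*(w)\|\le\eta',\ \ \|w\|_\infty\le\eta, \tag{2}$$
and that of the extended Lasso is
$$\min_{X\succeq0,\,f}\ \operatorname{tr}X+\lambda\|f\|_1+\frac1{2\rho}\|w\|_2^2. \tag{3}$$
Most earlier work uses least absolute deviations, also called robust PhaseLift:
$$\min_{X\succeq0}\ \|b-\mathcal A(X)\|_1. \tag{4}$$
After $f$ is eliminated, all three programs have the form
$$\min_{X\succeq0}\ \mu\operatorname{tr}X+L(b-\mathcal A(X)),\qquad \mu\ge0,\qquad\|y\|_1-\kappa\le L(y)\le\|y\|_1\ \text{ for all }y. \tag{5}$$
The pair $(\mu,\kappa)$ is $(1/\lambda,\,m\eta)$ for (2), $(1/\lambda,\,m\lambda\rho/2)$ for (3), and $(0,0)$ for (4).

Hand [4] showed that (4) tolerates a small constant fraction of outliers when $X_0$ has rank one. Li, Sun and Chi [5] treated rank $r$, with order $nr^2$ measurements and an outlier fraction of order $1/r$. Sun and Xu [6] derived recovery guarantees from the fact that the error has at most $r$ negative eigenvalues, which we also use.

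The closest work is that of Huang, Li and Xu [7], on real matrices of rank one. They showed that (4) fails above the fraction $s^*\approx0.1185$ and gave recovery guarantees below it. They conjectured that $s^*$ is the threshold for arbitrary adversarial outliers, once their Rademacher assumption is dropped. The same number is the threshold of the nonconvex program restricted to rank one [8].

Our contributions are the following.

1. We find the Gaussian quadratic form whose absolute mean is concentrated on the smallest event (Theorem 1). This defines the constant $\varepsilon_*$.
2. We prove stable recovery by (5), with small $\mu$, for every outlier fraction below $\varepsilon_*$ and every rank $r$, from order $nr$ measurements (Theorem 2).
3. In large dimension, we construct a corruption that defeats (5) at every fraction above $\varepsilon_*$ (Theorem 3). Since $\varepsilon_*<0.111$ for $\mathbb F=\mathbb R$, the conjecture of [7] is false.

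Section II contains definitions and lemmas. Section III treats recovery, Section IV treats failure, and Section V concludes. The theorems are proved in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For $X\succeq0$, $\sigma_r(X)$ is the sum of all but the $r$ largest eigenvalues. The vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere. The vector $f_{-\max(t)}$ is $f$ with its $t$ largest entries in absolute value set to zero. The letters $c,C$ denote positive absolute constants.

## II. DEFINITIONS AND SUPPORTING LEMMAS

Put $\alpha=1/2$ if $\mathbb F=\mathbb R$ and $\alpha=1$ if $\mathbb F=\mathbb C$. Let $Z,Z_1,Z_2,\dots$ be independent with density $z^{\alpha-1}e^{-z}/\Gamma(\alpha)$, and let $g$ be an independent standard real Gaussian. If $a$ is distributed as $a_j$ and $H$ is Hermitian with eigenvalues $h_i$, then $a^*Ha$ has the law of $\sum_i h_iZ_i/\alpha$.

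**Definition 1.** Let $W(y)=\big||y|-1\big|$. The *half-mass fraction* of an integrable random variable $Y\ne0$ is
$$\varepsilon(Y)=\tfrac12\Big(1-\min_{k\ge0}\mathbb EW(kY)\Big).$$

**Definition 2.** Let $0<u_*<v_*$ be the solution of
$$u^\alpha e^{-u}=v^\alpha e^{-v},\qquad \mathbb P(u<Z<v)=\tfrac12, \tag{6}$$
and put $\varepsilon_*=\mathbb P(Z>v_*)$.

The solution exists and is unique. Indeed, as $u$ decreases from $\alpha$ to $0$, the matching $v$ increases from $\alpha$ to $\infty$. The values are as follows.

| $\mathbb F$ | $u_*$ | $v_*$ | $\varepsilon_*$ |
|---|---|---|---|
| $\mathbb R$ | 0.130 | 1.272 | 0.1108 |
| $\mathbb C$ | 0.436 | 1.918 | 0.1469 |

In the real case, $\sqrt{2v}=1.594$ and $1.595$ give $\mathbb P(u<Z<v)\approx0.4995$ and $0.5002$. Hence $\varepsilon_*<\mathbb P(|g|>1.594)<0.111$.

Since $\mathbb E[(Z-\alpha)1_{\{u<Z<v\}}]=(u^\alpha e^{-u}-v^\alpha e^{-v})/\Gamma(\alpha)$, the system (6) says exactly that
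$$1-2\cdot1_{\{u<Z<v\}}\ \text{ is orthogonal to }1\text{ and to }Z. \tag{7}$$

### A. Auxiliary Lemmas

The first lemma explains the name in Definition 1. Note that $W'$ equals $-1,+1,-1,+1$ on the four intervals cut out by $-1,0,1$. Also, for every real $y$ and every $\chi\in\{0,1\}$,
$$(2\chi-1)|y|\le W(y)-1+2\chi. \tag{8}$$

**Lemma 1.** *Let $Y\neq0$ be integrable.*

*(i) If $\mathbb P(S)\le\varepsilon(Y)$, then $2\,\mathbb E|Y|1_S\le\mathbb E|Y|$.*

*(ii) Suppose $Y$ has no atoms. Then $k=1/\tau$ attains the minimum in Definition 1 if and only if $\mathbb E[W'(kY)Y]=0$, that is, if and only if $\{|Y|>\tau\}$ carries half of $\mathbb E|Y|$. In that case $\varepsilon(Y)=\mathbb P(|Y|>\tau)$ and $\tau\ge\mathbb E|Y|/2$. The minimizer is unique if the support of $|Y|$ is an interval.*

*(iii) The functional $\varepsilon$ is invariant under nonzero scaling and continuous on $L^1\setminus\{0\}$.*

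*Proof:* The function $k\mapsto\mathbb EW(kY)$ is convex and has negative slope at $0$, so its minimizers are positive. For (i), apply (8) to $kY$ with $k$ a minimizer and $\chi=1_S$, and take expectations.

For (ii), the derivative is $\mathbb E[|Y|\operatorname{sgn}(k|Y|-1)]$. At a zero of the derivative,
$$\mathbb EW(kY)=-\mathbb E\operatorname{sgn}(k|Y|-1)=1-2\mathbb P(|Y|>\tau),$$
and $\mathbb E|Y|/2=\mathbb E|Y|1_{\{|Y|\le\tau\}}\le\tau$. The derivative is strictly increasing there if the support of $|Y|$ is an interval.

For (iii), $W$ is even and 1-Lipschitz, and every minimizer satisfies $k\,\mathbb E|Y|\le2$. ∎

The next lemma is the structural fact behind Theorem 1. Its proof uses an elementary case of the factorization studied by Kwaśnicki [9], and the variation diminishing property of exponential kernels [10].

**Lemma 2.** *Let $R=\beta_0+\sigma g+\sum_{i=1}^N\beta_iZ_i$ be nonconstant, with density $p$. Put $\psi(x)=\mathbb EW(R+x)$, so that*
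$$\psi''(x)=2\,[\,p(1-x)+p(-1-x)-p(-x)\,]. \tag{9}$$
*Then there are real numbers $x_1\le x_2$ with $(x-x_1)(x-x_2)\psi''(x)\ge0$ almost everywhere.*

*Proof:* An exponential variable is the sum of two independent variables of shape $1/2$. So we may assume $\alpha=1/2$, and also $\beta_0=0$.

First let $\sigma=0$. Discard the zero coefficients, append one zero if an odd number remain, and order them as $\beta_1\ge\dots\ge\beta_{2l}$. By the beta–gamma decomposition,
$$\beta_{2j-1}Z_{2j-1}+\beta_{2j}Z_{2j}=\Lambda_jE_j .$$
Here $E_j$ is standard exponential, and $\Lambda_j\in[\beta_{2j},\beta_{2j-1}]$ is independent of $E_j$ and almost surely nonzero.

If $\beta=\theta\ell'+(1-\theta)\ell$ with $0\le\theta\le1$, then
$$\frac1{(1-i\ell\xi)(1-i\ell'\xi)}=\frac1{1-i\beta\xi}\left(\frac\theta{1-i\ell\xi}+\frac{1-\theta}{1-i\ell'\xi}\right).$$
Apply this identity conditionally on the $\Lambda_j$, successively with $\beta=\beta_2,\beta_4,\dots,\beta_{2l-2}$. It shows that $R$ has the law of
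$$\Lambda E+\sum_{j<l}\beta_{2j}E_j'.$$
All these variables are independent, $E$ and the $E_j'$ are standard exponential, and $\Lambda\neq0$ is a random choice among the $\Lambda_j$.

The density $p_0$ of $\Lambda E$ is convex and nonincreasing on $(0,\infty)$, and convex and nondecreasing on $(-\infty,0)$. Put $q(y)=p_0(y+1)+p_0(y-1)-p_0(y)$.

- For $|y|>1$, monotonicity gives $q(y)\ge0$.
- On $(0,1)$, both $p_0(y+1)-p_0(y)$ and $p_0(y-1)$ are nondecreasing, so $q$ is nondecreasing.
- On $(-1,0)$, $q$ is nonincreasing for the same reason.

Thus $q\le0$ on some interval and $q\ge0$ outside it.

This property survives convolution with the density of $\beta E$. For $\beta>0$, the convolution has the sign of $\int_{-\infty}^yq(z)e^{z/\beta}dz$. That integral starts at zero and is nondecreasing, then nonincreasing, then nondecreasing. So it is negative precisely on an interval, possibly empty. The case $\beta<0$ follows by reflection. Hence $\psi$ is concave on an interval and convex on each side of it.

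For $\sigma\ne0$, approximate $\sigma g$ by $\sigma\sqrt{2/K}\sum_{i\le K}(Z_i'-1/2)$, with independent copies $Z_i'$ of $Z$. The corresponding functions converge pointwise to $\psi$. The endpoints of the intervals converge in $[-\infty,\infty]$ along a subsequence, so $\psi$ has the same shape.

Finally, $|\psi'|\le1$ and $\psi'(\pm\infty)=\pm1$. So $\psi$ is affine on any half-line on which it is concave, and both endpoints may be taken finite. ∎

The last two lemmas pass from random variables to matrices. Put $\nu(H)=\mathbb E|a^*Ha|$.

**Lemma 3.** *For Hermitian $H$, we have $|\operatorname{tr}H|\le\nu(H)$ and $\|H\|_F\le9\nu(H)$. If $H=\hat X-X_0$ with $\hat X,X_0\succeq0$, then*
$$\|H\|_*\le19\sqrt r\,\nu(H)+2\sigma_r(X_0).$$

*Proof:* The variable $Y=a^*Ha$ has mean $\operatorname{tr}H$ and variance $\|H\|_F^2/\alpha$. A Gaussian polynomial of degree two satisfies $\|Y\|_{L^4}\le3\|Y\|_{L^2}$ [11, Ch. 5]. Hölder's inequality then gives $\|Y\|_{L^2}\le9\|Y\|_{L^1}$. This proves the first two bounds.

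Since $-H\preceq X_0$, the $k$th largest eigenvalue of $-H$ is at most that of $X_0$. So the negative eigenvalues of $H$ have total modulus at most $\sqrt r\|H\|_F+\sigma_r(X_0)$. The nuclear norm equals $\operatorname{tr}H$ plus twice this total modulus. ∎

**Lemma 4.** *Let $0<\Delta<1$ and $m\ge C\Delta^{-2}nr$. With probability at least $1-e^{-c\Delta^2m/r}$, every Hermitian $H$ with $\|H\|_*\le42\sqrt r$ satisfies*
$$\frac1m\sum_jW(a_j^*Ha_j)\le\mathbb EW(a^*Ha)+\Delta .$$

*Proof:* The argument is standard; compare [12]. Let $D$ be the supremum over these $H$ of $|\sum_j(W(a_j^*Ha_j)-\mathbb EW(a^*Ha))|$. Let $s_j$ be independent random signs, and put $M=\sum_js_ja_ja_j^*$.

The function $W-1$ is 1-Lipschitz and vanishes at $0$. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] therefore give, for every convex increasing $F$,
$$\mathbb EF(D)\le\mathbb EF\Big(4\sup_H\Big|\sum_js_ja_j^*Ha_j\Big|\Big)=\mathbb EF(168\sqrt r\,\|M\|).$$
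There is a $1/4$-net of the unit sphere with at most $81^n$ points, and $\|M\|\le2\max|x^*Mx|$ over this net. Each $x^*Mx$ has the law of $\sum_js_jZ_j/\alpha$. Moreover, $\mathbb Ee^{\zeta s_1Z_1/\alpha}\le e^{C\zeta^2}$ for $|\zeta|\le1/4$. Hence
$$\mathbb Ee^{\theta D}\le2\cdot81^ne^{Cmr\theta^2}\qquad\text{for }0\le\theta\le c/\sqrt r .$$
Apply Markov's inequality with $\theta$ a small constant multiple of $\Delta/r$. ∎

## III. STABLE RECOVERY BELOW THE THRESHOLD

Recovery depends on the smallest half-mass fraction of a quadratic form. The following theorem identifies it.

**Theorem 1.** *Every nonzero $Y=\beta_0+\sigma g+\sum_{i=1}^N\beta_iZ_i$ with real coefficients satisfies $\varepsilon(Y)\ge\varepsilon_*$. Equality holds if and only if $Y$ is a multiple of $Z_i-u_*$ for some $i$.*

*Proof:* See Appendix A. ∎

**Remark 1.** By Lemma 1(i), no event of probability at most $\varepsilon_*$ carries more than half of $\mathbb E|a^*Ha|$, whatever $H$ and $n$ are. Studying an extremal quadratic form through its optimality conditions is an idea used by Székely and Bakirov [14] for tail probabilities. Here the problem is of max–min type, and we show that any other candidate has too many directions of positive curvature.

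**Theorem 2.** *Let $0<\Delta<\varepsilon_*$, $m\ge C\Delta^{-2}nr$, $t\le(\varepsilon_*-\Delta)m$ and $0\le\mu\le\Delta m/4$. With probability at least $1-e^{-c\Delta^2m/r}$, the following holds simultaneously for all $X_0\succeq0$ and all $f,e\in\mathbb R^m$. Every solution $\hat X$ of (5) with data (1) satisfies*
$$\|\hat X-X_0\|_F\le9\max\left\{\frac{8\|e+f_{-\max(t)}\|_1+4\kappa}{\Delta m},\ \frac{\sigma_r(X_0)}{\sqrt r}\right\}.$$

*Proof:* See Appendix B. ∎

**Corollary 1.** *On the event of Theorem 2, let $X_0$ have rank at most $r$, let $f$ be $t$-sparse, and let $\lambda\ge4/(\Delta m)$.*

*(i) If $\|e\|_\infty\le\eta$, every solution of (2) satisfies $\|\hat X-X_0\|_F\le108\,\eta/\Delta$.*

*(ii) If $\|e\|_\infty\le\lambda\rho/2$, every solution of (3) satisfies $\|\hat X-X_0\|_F\le54\,\lambda\rho/\Delta$.*

*(iii) If $e=0$, then $X_0$ is the unique solution of (4).*

## IV. FAILURE ABOVE THE THRESHOLD

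The extremal form in Theorem 1 contains a constant term. In large dimension, a multiple of the identity matrix supplies that constant. This leads to the following example.

**Theorem 3.** *Let $0<\Delta\le0.1$, $m\ge n\ge2\Delta^{-2}$ and $t\ge(\varepsilon_*+\Delta)m$. Fix a nonzero $X_0\succeq0$. With probability at least $1-Ce^{-c\Delta^2m}$, there is a $t$-sparse $f$ with the following property. For $b=\mathcal A(X_0)+f$ and every admissible $\mu$, $L$ and $\kappa$, every solution $\hat X$ of (5) satisfies*
$$\|\hat X-X_0\|_*\ge c\,\Delta\|X_0\|-\kappa/m.$$
*The same event works for all positive multiples of $X_0$.*

*Proof:* See Appendix C. ∎

**Corollary 2.** *Under the assumptions of Theorem 3, and with the stated probability, (4) fails to recover $X_0$. Moreover, for all fixed tuning parameters, the errors of (2) and (3) are unbounded over rank-one matrices and $t$-sparse corruptions, even with $e=0$.*

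**Remark 2.** Take $\mathbb F=\mathbb R$, $\Delta=0.007$ and $n\ge5\cdot10^4$. Then (4) fails at the outlier fraction $0.118<s^*$, with probability tending to one as $m\to\infty$. This disproves the conjecture of [7].

The value $s^*$ comes from differences of two rank-one matrices. The competing solution in Theorem 3 has full rank. Together with [8], this shows that the convex relaxation tolerates strictly fewer outliers than the program restricted to rank one.

## V. CONCLUSIONS AND DISCUSSION

We have determined how far the two estimators of [1] can be pushed in the model (1). With a large enough multiple of $nr$ measurements, they tolerate every outlier fraction below $\varepsilon_*$. In large dimension, no tuning lets them tolerate a fraction above $\varepsilon_*$.

This limit applies to the programs (5) with Gaussian measurement vectors, and not to arbitrary decoders. Our example also changes the trace of the matrix. It therefore does not apply when $\operatorname{tr}X_0$ is known and imposed as an equality, as in quantum state tomography. Theorem 2's argument still gives recovery below $\varepsilon_*$ in that setting, but we do not determine the exact threshold there.

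## APPENDIX A
## PROOF OF THEOREM 1

Fix $N\ge1$, and let $\mathcal V$ be the span of $1,g,Z_1,\dots,Z_N$.

Consider $Y_*=(Z_1-u_*)/(v_*-u_*)$. Since $v_*>2u_*$, we have $Y_*>-1$, so $W'(Y_*)=1-2\cdot1_{\{u_*<Z_1<v_*\}}$. By (7), $\mathbb E[W'(Y_*)Y_*]=0$. Lemma 1(ii) gives $\varepsilon(Y_*)=\varepsilon_*$.

By Lemma 1(iii) and compactness, $\varepsilon$ attains its minimum on $\mathcal V\setminus\{0\}$. Let $Y=\beta_0+\sigma g+\sum\beta_iZ_i$ be any minimizer, so that $\varepsilon(Y)\le\varepsilon_*<1/6$. We must show that $Y$ is a multiple of some $Z_i-u_*$.

*Step 1: some $\beta_i$ with $i\geq1$ is nonzero.* Suppose that $Y=\beta_0+\sigma g$. The function $x\mapsto\mathbb E|\sqrt x+\sigma g|$ is concave, because its derivative $\mathbb P(|\sigma g|<\sqrt x)/(2\sqrt x)$ is decreasing. Let $g'$ be an independent copy of $g$. Jensen's inequality gives
$$\mathbb E|Y|\ge\mathbb E|\beta_0g'+\sigma g|=(2\,\mathbb EY^2/\pi)^{1/2}.$$
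By the Cauchy–Schwarz inequality,
$$1-2\varepsilon(Y)\le\min_k\big\|k|Y|-1\big\|_{L^2}\le\sqrt{1-2/\pi}<2/3.$$
This contradicts $\varepsilon(Y)<1/6$.

Relabel so that the nonzero coefficients of the $Z_i$ are $\beta_1,\dots,\beta_d$. Rescale $Y$ so that $\beta_1>0$ and $\tau=1$ in Lemma 1(ii).

*Step 2: the first-order condition.* Let $S=\{|Y|>1\}$. For each nonzero $Y'\in\mathcal V$ we have $\mathbb P(S)=\varepsilon(Y)\le\varepsilon(Y')$. By Lemma 1(i),
$$2\,\mathbb E[1_S\operatorname{sgn}(Y)Y']\le\mathbb E|Y'|,$$
with equality at $Y'=Y$. Since $Y$ has no atoms, we may differentiate at $Y'=Y$. This gives
$$\mathbb E[W'(Y)V]=0\qquad\text{for all }V\in\mathcal V. \tag{10}$$

*Step 3: the case $\sigma=0$, $d=1$.* By (10), $W'(\beta_0+\beta_1Z_1)$ is orthogonal to $1$ and $Z_1$. So it changes sign at least twice as a function of $Z_1>0$, which forces $\beta_0<0$.

Suppose $\beta_0<-1$, and put $P_k=\mathbb P(k<Y<k+1)$. The density of $Y$ is log-convex on $(\beta_0,\infty)$, so $P_0^2\le P_{-1}P_1$. Taking $V=1$ in (10) gives
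$$\mathbb P(Y<-1)+P_0=P_{-1}+\mathbb P(Y>1)=\tfrac12 .$$
Since $\mathbb P(|Y|>1)<1/6$, we get $P_0>1/3$, $P_{-1}\le1/2$ and $P_1<1/6$. This would give $1/9<1/12$.

Hence $-1\le\beta_0<0$. Then $W'(Y)=1-2\cdot1_{\{u<Z_1<v\}}$, with $u=-\beta_0/\beta_1$ and $v=(1-\beta_0)/\beta_1$. By (7) and (10), $Y=Y_*$.

From now on we assume that $\sigma\ne0$ or $d\ge2$, and derive a contradiction.

*Step 4: the second variation.* For a polynomial $Q$ in $g,Z_1,\dots,Z_d$, let $\phi_Q$ be the density of the signed measure $B\mapsto\mathbb E[Q\,1_{\{Y\in B\}}]$. When $\phi_Q$ is continuous at $0$ and $\pm1$, put
$$\langle Q\rangle=2\,[\phi_Q(1)+\phi_Q(-1)-\phi_Q(0)].$$
This is the limit of $\mathbb E[Q\,\widetilde W''(Y)]$ over mollifications $\widetilde W$ of $W$.

We have $|\mathbb EZ^ke^{i\xi\beta Z}|=O(|\xi|^{-\alpha-k})$ for $\beta\ne0$. So the Fourier transform of $\phi_Q$ has an integrable bound, locally uniform in the nonzero coefficients of $Y$, in each of the following cases:

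- $\sigma\ne0$;
- $\sigma=0$ and $Q$ is a polynomial in the $Z_i$ without constant term;
- $\sigma=0$, $d\ge3$ and $Q=1$.

In these cases $\phi_Q$ is jointly continuous in its argument and those coefficients. If $\sigma=0$ and $d=2$, then $\phi_1$ is a shifted convolution of two scaled gamma densities, so it is continuous except possibly at $\beta_0$. Thus $\langle1\rangle$ is defined outside the *exceptional case*
$$\sigma=0,\qquad d=2,\qquad\beta_0\in\{-1,0,1\}.$$

We now use the identities $\mathbb E[(Z-\alpha)F(Z)]=\mathbb E[ZF'(Z)]$ and $\mathbb E[gF(g)]=\mathbb EF'(g)$, applied to mollifications and combined with (10). For distinct $i,j\le d$, they give
$$\beta_i\langle Z_i\rangle=\mathbb E[W'(Y)(Z_i-\alpha)]=0,$$
$$\beta_i\langle Z_iZ_j\rangle=\mathbb E[W'(Y)Z_iZ_j]=\beta_j\langle Z_iZ_j\rangle.$$
If $\beta_i=\beta_j$, then $Z_i/(Z_i+Z_j)$ is a Beta$(\alpha,\alpha)$ variable independent of $(Y,Z_i+Z_j)$. Therefore
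$$\langle Z_i\rangle=0,\qquad\langle Z_iZ_j\rangle=\begin{cases}0,&\beta_i\ne\beta_j,\\[2pt] \frac\alpha{\alpha+1}\langle Z_i^2\rangle=\frac\alpha{\alpha+1}\langle Z_j^2\rangle,&\beta_i=\beta_j.\end{cases} \tag{11}$$
If $\sigma\neq0$, we also have $\sigma\langle1\rangle=\mathbb E[W'(Y)g]=0$ and
$$\beta_i\langle gZ_i\rangle=\mathbb E[W'(Y)g(Z_i-\alpha)]=\sigma\langle Z_i-\alpha\rangle.$$
Hence
$$\langle1\rangle=\langle gZ_i\rangle=0\qquad\text{if }\sigma\ne0. \tag{12}$$

*Step 5: outside the exceptional case, $\langle1\rangle\le0$.* By (12), we may assume $\sigma=0$, so that $g$ is independent of $Y$. Suppose $\langle1\rangle>0$, and put $\psi_k(x)=\mathbb EW(kY+x)$.

By (9) and the continuity of $\phi_1$ at $0,\pm1$, there are $\gamma,\delta>0$ such that $\psi_k''(x)\ge\gamma$ whenever $|x|\le\delta$ and $|k-1|\le\delta$. So $\psi_k(x)+\psi_k(-x)-2\psi_k(0)$ is at least $\gamma x^2$ for $|x|\le\delta$. It is at least $-2|x|$ for all $x$. Consequently, for small $\zeta>0$ and all $|k-1|\le\delta$,
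$$\mathbb EW(k(Y+\zeta g))>\psi_k(0)\ge\mathbb EW(Y).$$
The convex function $k\mapsto\mathbb EW(kY)$ has the unique minimizer $1$. So for small $\zeta$, the minimum for $Y+\zeta g$ is attained in $|k-1|\le\delta$. This gives $\varepsilon(Y+\zeta g)<\varepsilon(Y)$, a contradiction.

*Step 6: $\langle Z_i^2\rangle>0$ for every $i\le d$.* Apply Lemma 2 to $R=Y-\beta_iZ_i$, and put $\omega(z)=\psi''(\beta_iz)$ for $z>0$. Then
$$\langle Z_i^k\rangle=\mathbb E[Z_i^k\,\omega(Z_i)]$$
for $k=1,2$, and also for $k=0$ outside the exceptional case.

To justify this, note that both sides evaluate the convolution of $p$ with a rescaling of $z^{k+\alpha-1}e^{-z}$ at $0,\pm1$. That convolution is continuous at these points. For $k\ge1$, the second factor is bounded. For $k=0$, one of three things holds: $p$ is bounded ($\sigma\ne0$); or $p\in L^3$ by the Hausdorff–Young inequality and the second factor is in $L^{3/2}$ ($d\ge3$); or $d=2$ and $\beta_0\notin\{0,\pm1\}$.

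The function $\omega$ is not almost everywhere zero. Otherwise $\psi'$ would equal its limit $\pm1$ on the half-line $\beta_i\mathbb R_+$, whereas $\mathbb E\psi'(\beta_iZ_i)=\mathbb EW'(Y)=0$.

By Lemma 2, there are $0\le z_1\le z_2$ with $(z-z_1)(z-z_2)\omega(z)\ge0$ for almost every $z>0$. Taking expectations and using $\langle Z_i\rangle=0$ gives
$$\langle Z_i^2\rangle+z_1z_2\langle1\rangle>0,$$
where the second term is absent if $z_1=0$. Outside the exceptional case, Step 5 now proves the claim.

In the exceptional case, we show that one can take $z_1=0$. Here $R=\beta_0+\beta_jZ_j$, where $\{i,j\}=\{1,2\}$. Its density is strictly monotone on its support. By (9), $\psi''$ is negative exactly on the interval
$$J=\begin{cases}(-1-\beta_0,\,-\beta_0),&\beta_j>0,\\ (-\beta_0,\,1-\beta_0),&\beta_j<0.\end{cases}$$
Since $\mathbb E[Z_i\omega(Z_i)]=0$ and $\omega\not\equiv0$, the interval $J$ meets $\beta_i\mathbb R_+$ for both $i=1$ and $i=2$. Recall that $\beta_1>0$.

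- If $\beta_2>0$, this forces $\beta_0<0$, so $\beta_0=-1$.
- If $\beta_2<0$, it forces $-1<\beta_0<1$, so $\beta_0=0$.

In both situations $0$ is an endpoint of $J$, so $z_1=0$ is admissible.

*Step 7: a plane of positive curvature.* We find a two-dimensional space $U\subset\mathcal V$ that contains $Z_1$ and on which $V\mapsto\langle V^2\rangle$ is positive definite.

If $\sigma=0$, take $U=\operatorname{span}(Z_1,Z_2)$. Positive definiteness follows from (11) and Step 6.

If $\sigma\ne0$, apply Lemma 2 to $R=Y-\sigma g$. Since $\psi''\not\equiv0$, there are real $z_1,z_2$ with
$$\langle(g-z_1)(g-z_2)\rangle=\mathbb E[(g-z_1)(g-z_2)\psi''(\sigma g)]>0.$$
Put $\bar z=(z_1+z_2)/2$. By (11) and (12), $\langle(g-\bar z)^2\rangle>0$ and $\langle(g-\bar z)Z_1\rangle=0$. Take $U=\operatorname{span}(Z_1,g-\bar z)$.

In both cases, (11), (12) and Step 6 also give
$$\langle YZ_1\rangle=\beta_1\sum_{j\geq1:\,\beta_j=\beta_1}\langle Z_jZ_1\rangle>0. \tag{13}$$

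*Step 8: the contradiction.* For small $V\in U$, define
$$\Theta(V)=\mathbb EW(Y+V),\qquad h(V)=\mathbb E[W'(Y+V)(Y+V)].$$
By the joint continuity in Step 4, the second derivatives of the mollified $\Theta$ and the first derivatives of the mollified $h$ converge locally uniformly on $U$. So $\Theta$ is $C^2$ and $h$ is $C^1$ near $0$. By (10),
$$\Theta(V)=\Theta(0)+\tfrac12\langle V^2\rangle+o(\|V\|^2),\qquad h(V)=\langle YV\rangle+o(\|V\|).$$

On a small circle around $0$ in $U$, we have $\Theta>\Theta(0)$ by Step 7. By (13), $h$ takes both signs on that circle, so it vanishes at some point $V$ of it. Lemma 1(ii) then gives
$$\varepsilon(Y+V)=\tfrac12(1-\Theta(V))<\tfrac12(1-\Theta(0))=\varepsilon(Y).$$
This contradicts the minimality of $Y$. Hence only the case of Step 3 occurs, and the theorem follows. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Work on the event of Lemma 4. Put $H=\hat X-X_0$ and $y=\mathcal A(H)$. Let $T$ index the $t$ largest entries of $f$ in absolute value, and put $e'=e+f_{-\max(t)}$.

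If $\nu(H)\le\sigma_r(X_0)/\sqrt r$, the claim follows from Lemma 3. Otherwise $H\neq0$, and Lemma 3 gives $\|H\|_*\le21\sqrt r\,\nu(H)$.

Let $\tau\ge\nu(H)/2$ be the level given by Lemma 1(ii) for $a^*Ha$. Then $\|H/\tau\|_*\le42\sqrt r$. By Theorem 1, $\mathbb EW(a^*Ha/\tau)\le1-2\varepsilon_*$. Sum (8) over the entries of $y/\tau$, with $\chi$ the indicator of $T$, and apply Lemma 4:
$$\frac{\|y_T\|_1-\|y_{T^c}\|_1}\tau\le\sum_jW(y_j/\tau)-m+2t\le(\Delta-2\varepsilon_*)m+2t\le-\Delta m.$$
Therefore
$$\|y_{T^c}\|_1-\|y_T\|_1\ge\Delta m\,\nu(H)/2. \tag{14}$$

On the other hand, the optimality of $\hat X$ in (5) gives
$$\mu\operatorname{tr}H+\|f_T+e'-y\|_1-\kappa\le\|f_T+e'\|_1.$$
We have $\|f_T-y\|_1\ge\|f_T\|_1-\|y_T\|_1+\|y_{T^c}\|_1$ and $|\operatorname{tr}H|\le\nu(H)$. Hence
$$\|y_{T^c}\|_1-\|y_T\|_1\le2\|e'\|_1+\kappa+\mu\,\nu(H). \tag{15}$$
Since $\mu\le\Delta m/4$, (14) and (15) give $\nu(H)\le(8\|e'\|_1+4\kappa)/(\Delta m)$. Lemma 3 completes the proof. ∎

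## APPENDIX C
## PROOF OF THEOREM 3

Let $x$ be a unit eigenvector for the largest eigenvalue of $X_0$. Put $\gamma=u_*/\alpha<1/2$, and define
$$H=\frac\gamma nI-xx^*,\qquad X_1=X_0+\|X_0\|H,\qquad y=\mathcal A(H).$$
Then $X_1\succeq0$ and $\operatorname{tr}X_1\le\operatorname{tr}X_0-\|X_0\|/2$.

Put $q_j=|a_j^*x|^2$, which has the law of $Z/\alpha$. Choose $\theta$ with $\mathbb P(q_j>\theta)=\varepsilon_*+\Delta/2$, and let $T=\{j:q_j>\theta\}$. For both fields, $\mathbb P(q_j>3/2)>0.2>\varepsilon_*+\Delta/2$, so $\theta>3/2$.

By the first paragraph of Appendix A, the event $\{q_j>v_*/\alpha\}$ carries exactly half of $\mathbb E|q_j-\gamma|$. The additional event $\{\theta<q_j\le v_*/\alpha\}$ has probability $\Delta/2$, and $|q_j-\gamma|\ge1$ on it. Hence
$$\mathbb E\big[(2\cdot1_{\{j\in T\}}-1)\,|q_j-\gamma|\big]\ge\Delta .$$
Also,
$$\mathbb E|y_j+q_j-\gamma|=\gamma\,\mathbb E\big|\|a_j\|_2^2/n-1\big|\le\tfrac12\sqrt{2/n}\le\Delta/2.$$
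So the independent variables $(2\cdot1_{\{j\in T\}}-1)|y_j|$ have mean at least $\Delta/2$. Their subexponential norms are bounded by an absolute constant.

We apply Hoeffding's inequality, Bernstein's inequality, and the standard norm bound for an $m\times n$ Gaussian matrix with $m\ge n$ [15, Chs. 2 and 4]. They show that, with probability at least $1-Ce^{-c\Delta^2m}$,
$$|T|\le t,\qquad\|y_T\|_1-\|y_{T^c}\|_1\ge\frac{\Delta m}4,\qquad\Big\|\sum_ja_ja_j^*\Big\|\le C_0m,$$
where $C_0\ge1$ is absolute. This event depends on $X_0$ only through $x$. By the spectral theorem, the last bound implies $\|\mathcal A(G)\|_1\le C_0m\|G\|_*$ for every Hermitian $G$.

Take $f=\|X_0\|\,y_T$. Then $b-\mathcal A(X_1)=-\|X_0\|\,y_{T^c}$. So the objective of (5) at $X_1$ is at most
$$\mu\big(\operatorname{tr}X_0-\|X_0\|/2\big)+\|X_0\|\,\|y_{T^c}\|_1 .$$
At a solution $\hat X=X_0+G$, the objective is at least
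$$\mu\big(\operatorname{tr}X_0-\|G\|_*\big)+\|X_0\|\,\|y_T\|_1-C_0m\|G\|_*-\kappa .$$
Comparing the two bounds gives
$$(\mu+C_0m)\|G\|_*\ge\|X_0\|\Big(\frac\mu2+\frac{\Delta m}4\Big)-\kappa .$$
Therefore $\|G\|_*\ge\Delta\|X_0\|/(4C_0)-\kappa/m$, as claimed. ∎

## REFERENCES

[1] N. Li, W. Chen and P. Li, "Stable recovery of signals from highly corrupted measurements," *IEEE Access*, vol. 6, 2018.

[2] C. Dwork, F. McSherry and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[3] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," in *Proc. SOSA*, 2019.

[4] P. Hand, "PhaseLift is robust to a constant fraction of arbitrary errors," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[5] Y. Li, Y. Sun and Y. Chi, "Low-rank positive semidefinite matrix recovery from corrupted rank-one measurements," *IEEE Trans. Signal Process.*, vol. 65, 2017.

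[6] M. Sun and Z. Xu, "Optimal condition numbers in low-rank positive semidefinite matrix sensing," arXiv:2608.22418.

[7] G. Huang, S. Li and H. Xu, "Robust outlier bound condition to phase retrieval with adversarial sparse outliers," arXiv:2311.13219.

[8] G. Huang, S. Li and H. Xu, "Adversarial phase retrieval via nonlinear least absolute deviation," arXiv:2312.06190.

[9] M. Kwaśnicki, "A new class of bell-shaped functions," *Trans. Amer. Math. Soc.*, vol. 373, 2020.

[10] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] R. Kueng, H. Rauhut and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Related Fields*, vol. 126, 2003.

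[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
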